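# Determining the Number of Defectives in Few Stages: An Inverse Ackermann Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized group testing can determine the exact number $d$ of defectives among $n$ items with a number of tests that does not depend on $n$. We ask how many stages of parallel tests this takes when nothing is known about $d$, tests are counted in expectation, and the error probability $\delta$ is fixed. For $O(d\log d+1)$ tests the answer is $\alpha(n)\pm O(1)$, where $\alpha$ is the inverse Ackermann function. For each fixed number $r\ge4$ of stages, we also determine asymptotically the least $K$ for which $cd\log_2 d+K$ tests suffice, for every $c>1-\delta$ except $(1-\delta)/\ln 2$. As $c$ passes this value, $K$ drops by one level of the inverse Ackermann hierarchy.

## 1 Introduction

In group testing, an unknown subset $I$ of $n$ items is *defective*. A *test*, or *query*, names a set of items and reveals whether it meets $I$. The model goes back to Dorfman's scheme for screening blood samples [11]. In some applications, such as measuring the infection rate of an insect population [17], only the number $d=|I|$ is wanted.

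Counting has one large advantage over finding. If a small probability of error is allowed, $d$ can be determined exactly with a number of tests that does not depend on $n$ [4, 6]. The known algorithms of this kind are sequential, whereas a laboratory prefers a few *stages*, each a batch of tests run in parallel.

In this paper we ask how many stages are needed to keep this advantage, and how the dependence on $n$ returns when fewer are available. The difficulty is that a batch can be large only after earlier batches have given evidence that $d$ is large.

### 1.1 Previous and New Results

Cheng [6] gave a randomized algorithm that determines $d$ with $O(d\log d)$ queries. Bshouty, Haddad-Zaknoon, Boulos, Moalem, Nada, Noufi and Zaknoon [4] achieved $(1+o(1))d\log(d/\delta)$ queries with error probability $\delta$. They also proved a lower bound of about $d\log(1/(2\delta))$ for large $n$. The doubling procedure that opens their algorithm already takes $\Omega(\log d)$ stages.

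Damaschke and Sheikh Muhammad [8, 9] find an unknown number of defectives in a constant number of stages with $O(d\log n)$ queries. Their main tool estimates $d$ in one stage with $O(\log n)$ queries, which is optimal [5]. Bshouty et al. [3] use random queries of tower-spaced densities to estimate $d$ with a $\log^*n$ term in the worst-case query complexity. They note that this term can be lowered to $\log^{**}n$ and beyond, but they do not restrict the number of stages.

We consider randomized algorithms that are given no bound on $d$, and we count queries in expectation. Let $\alpha_2(n)=\lceil\log n\rceil$, $\alpha_3(n)=\log^*n$, $\alpha_4(n),\dots$ be the inverse Ackermann hierarchy, and let $\alpha(n)$ be the inverse Ackermann function.

Our first result is that, for every $\epsilon>0$, $\delta\le1/2$ and $n>8$, there is an algorithm with $\alpha(n)+2$ stages that asks
$$(1+\epsilon)\,d\log(d/\delta)+O_\epsilon(\log(1/\delta))$$
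expected queries. Conversely, for fixed $\delta<1$, any primitive recursive bound $g(d)$ on the expected number of queries forces $\alpha(n)-O(1)$ stages.

Our second result concerns a fixed number $r$ of stages. Let $K_r$ be the least $K$ for which $cd\log d+K$ expected queries suffice, and let $\beta=1/\ln2$. For fixed $r$, $c$ and $0<\delta<1$, as $n\to\infty$,
$$
K_r=\begin{cases}
(1-\delta+o(1))\,\alpha_r(n) & \text{if } c>(1-\delta)\beta \text{ and } r\ge3,\\[2mm]
\left(\dfrac{(1-\delta)\beta-c}{\beta-1}+o(1)\right)\alpha_{r-1}(n) & \text{if } 1-\delta<c<(1-\delta)\beta \text{ and } r\ge4.
\end{cases}\tag{1}
$$
Thus, for large $c$, three stages cost an additive term of order $\log^*n$, and each further stage gains one level of the hierarchy. For $r\ge4$, lowering $c$ below $(1-\delta)\beta$ loses exactly one level. We do not determine $K_r$ for the remaining values of $r$ and $c$.

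Trade-offs of inverse Ackermann shape are known elsewhere, for example for superconcentrators [10], and Ackermann's function appears in sequential unbounded search [14]. The constant $\beta$ is known from non-adaptive algorithms that *find* the defectives [7, 13]. The arguments that we adapt from earlier work are credited where they are used.

## 2 Definitions and Preliminary Results

This section fixes the model and proves three tools for the lower bounds.

### 2.1 Notations and Definitions

The items are $[n]=\{1,\dots,n\}$. A query $Q\subseteq[n]$ is *positive* if $Q\cap I\ne\emptyset$ and *negative* otherwise. A *$p$-random subset* contains each element independently with probability $p$. We write $\log$ for $\log_2$, put $0\log0=0$, and abbreviate "with probability $1-o(1)$" to "w.h.p."

Define $A_1(x)=2x$ and, for $k\ge2$,
$$A_k(0)=1,\qquad A_k(x+1)=A_{k-1}(A_k(x)).$$
Then $A_2(x)=2^x$, and $A_3$ is the tower function. Put
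$$\alpha_k(n)=\min\{x:A_k(x)\ge n\},\qquad \alpha(n)=\min\{k:A_k(3)\ge n\}.$$
We use the following standard facts:

- $A_k(x)$ is increasing in $x$ and nondecreasing in $k$.
- $A_k(x+1)\le A_{k+1}(x)$ for $x\ge3$.
- $\alpha_{k+1}(n)=o(\alpha_k(n))$.
- Every primitive recursive function is eventually bounded by some $A_k$.

### 2.2 Types of Algorithms

An *$r$-stage algorithm* asks at most $r$ batches of queries. Each batch is determined by the random seed and the earlier answers. The algorithm has *error $\delta$* if, for every $I\subseteq[n]$, it outputs $|I|$ with probability at least $1-\delta$. It has *expected query complexity $g$* if, for every $I$, it asks at most $g(|I|)$ queries in expectation. This is the fourth type of algorithm in [4].

We denote by $K_r(n,c,\delta)$ the infimum of all $K$ for which some $r$-stage algorithm has error $\delta$ and expected query complexity $cd\log d+K$.

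Taking expectations is essential. Suppose that a nondecreasing bound $g$ holds for every seed. After $t$ queries, some subset of $I$ of size at most $t$ would have produced the same answers, so the total after one more stage is at most $g(t)$. For fixed $\delta$ and large $n$, some inputs need $\sqrt n$ queries (Lemma 4). With $g(d)=O(d\log d+1)$, reaching that number takes $\Omega(\log n/\log\log n)$ stages.

### 2.3 Preliminary Results

A *chain* is a random sequence $I_1\subseteq\dots\subseteq I_n\subseteq[n]$ that is independent of the seed. Nested defective sets were also used for lower bounds in [3].

Run an algorithm on all members of a chain with the same seed, and let $T_a$ be the number of queries asked on $I_a$. Call an interval $[a,b]$ *$s$-blind* if the runs on $I_a$ and $I_b$ receive the same answers in the first $s$ stages. Let $\pi_s(a,b)$ be the probability that $[a,b]$ is not $s$-blind. In particular, $\pi_0=0$.

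**Lemma 1.** *If $a\le a_0<a_1<\dots<a_t\le b$, then for some $i$,*
$$\pi_{s+1}(a_i,a_{i+1})\le\pi_s(a,b)+\mathbf E[T_a]/t.$$
*For $s=0$, one may replace $\mathbf E[T_a]$ by the expected size of the first stage.*

*Proof.* Fix a seed and a chain for which $[a,b]$ is $s$-blind. Answers are monotone in the defective set, so all $I_x$ with $a\le x\le b$ receive the same answers in the first $s$ stages. They therefore share the batch of stage $s+1$, which has at most $T_a$ queries.

Each of these queries changes its answer at most once along the chain. Hence it prevents at most one of the $t$ intervals from being $(s+1)$-blind. Take expectations and average over $i$. ∎

**Lemma 2.** *Let $a\ge10$, $k\ge q\ge2$ and $A_k(a)\le n$. Suppose that $\mathbf E[T_x]\le x^{1/4}$ for all $x\ge a$. Then there is $a'\ge a$ with $A_q(a')\le n$ and*
$$\pi_{s+k-q}(a',A_q(a'))\le\pi_s(a,A_k(a))+5a^{-3/4}.$$

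*Proof.* If $k>q$, apply Lemma 1 to the points $A_k(x)$ with $\lfloor a/2\rfloor\le x\le a$. They form at least $a/2$ intervals $[y,A_{k-1}(y)]$, each with $y\ge2^{\lfloor a/2\rfloor}\ge2a$. So we may lower $k$ by one and raise $s$ by one at a cost of $2a^{-3/4}$, while $a$ at least doubles. Repeating this costs at most $2a^{-3/4}\sum_{i\ge0}2^{-3i/4}\le5a^{-3/4}$ in total. ∎

The next lemma shows that the count is uncertain as long as many non-defective items are neither cleared nor heavily tested. Its proof is in the spirit of Ginibre's bound on particle-number fluctuations [12].

**Lemma 3.** *Let $p\le1/2$ and $\Delta,\omega\ge1$. Run a deterministic algorithm on a $p$-random set $J$. Let $U$ be a set, determined by the answers, each of whose items lies in no negative query and in at most $\Delta$ positive queries. Then*
$$\Pr\big[\text{the output is }|J|\text{ and }p\,|U\setminus J|\ge\omega\Delta\big]\le6/\sqrt\omega .$$

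*Proof.* Condition on the answers and on $J\setminus U$. Then $S=J\cap U$ is a $p$-random subset of $U$ conditioned on being *valid*, that is, on meeting every positive query that misses $J\setminus U$. Supersets of valid sets are valid. Put
$$a_i=\Pr[|S|=i],\qquad b_i=\frac p{1-p}(|U|-i).$$
A correct output determines $|S|$, so it suffices to show that $a_k\le6/\sqrt\omega$ whenever $b_k\ge\omega\Delta$. By decreasing $k$ if necessary, we may assume that $a_k=\max_{i\le k}a_i>0$.

Call $x\in S$ *removable* if $S\setminus\{x\}$ is valid. Let $\rho_i$ be the mean number of removable elements of a valid $i$-set. Counting pairs of valid sets that differ in one element gives
$$a_{i-1}b_{i-1}=a_i\rho_i.$$
In particular, $\rho_k\le b_{k-1}\le b_k+1$.

For $i>k$, add a uniformly random new element $x$ to a uniformly random valid $(i-1)$-set. Each valid $i$-set arises with probability proportional to its number of removable elements. So the result has at least $\rho_i$ removable elements on average. An element other than $x$ becomes removable only if it was the sole defective in some positive query containing $x$. Hence $\rho_i\le\rho_{i-1}+\Delta+1$.

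For $1\le i\le t:=\lfloor\sqrt\omega/4\rfloor$, it follows that
$$\frac{a_{k+i}}{a_{k+i-1}}=\frac{b_{k+i-1}}{\rho_{k+i}}\ge\frac{b_k-i}{b_k+3i\Delta}\ge1-\frac{4i}\omega .$$
Thus each of $a_k,\dots,a_{k+t}$ is at least $3a_k/4$. Their sum is at most $1$, so $a_k\le6/\sqrt\omega$. ∎

## 3 Lower Bounds

We begin with algorithms whose query complexity does not depend on $n$.

**Theorem 1.** *Fix $\delta<1$ and a primitive recursive function $g$. Any algorithm with error $\delta$ and expected query complexity $g$ has at least $\alpha(n)-O(1)$ stages. The constant depends only on $g$ and $\delta$.*

*Proof.* Choose $q\ge2$ such that $g(y+1)^4\le A_q(y)$ for all large $y$. Use the chain $I_a=[\alpha_q(a)]$. Since $A_q(\alpha_q(a)-1)<a$, we have $\mathbf E[T_a]\le a^{1/4}$ for all $a\ge a_0$, where $a_0$ is a large constant.

Put $k=\alpha(n)-a_0+2$, and suppose that the algorithm has at most $k-q$ stages. We have $A_k(a_0)\le A_{\alpha(n)-1}(3)<n$. By Lemma 2, there is $a\ge a_0$ with $\pi_{k-q}(a,A_q(a))\le5a_0^{-3/4}$.

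When this interval is blind, the output is the same on all sets $[y]$ with $\alpha_q(a)\le y\le a$. There are at least $a/2$ such sets, of distinct sizes. On one of them the success probability is therefore at most $5a_0^{-3/4}+2/a_0$. For large $a_0$ this is less than $1-\delta$, a contradiction. ∎

For a fixed number of stages we obtain the lower bounds in (1).

**Theorem 2.** *Fix $r$, $c>0$ and $0<\delta<1$, and let $n\to\infty$.*

1. *If $r\ge3$, then $K_r(n,c,\delta)\ge(1-\delta-o(1))\,\alpha_r(n)$.*
2. *If $r\ge4$ and $1-\delta<c<(1-\delta)\beta$, then*
$$K_r(n,c,\delta)\ge\left(\frac{(1-\delta)\beta-c}{\beta-1}-o(1)\right)\alpha_{r-1}(n).$$

The proof uses two bounds on the cost of a successful run when the order of $d$ is known. In both, $0<\epsilon<1$ is fixed, $\mu\to\infty$ and $\ell=\log\mu$. The defective set $J$ is a $(1/\mu)$-random subset of a set $V$ of $\mu^2$ items. The $o(1)$ terms are uniform over all deterministic algorithms.

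The first bound allows full adaptivity. For parity queries, a bound of the same order was proved by Sağlam [15] with a different method.

**Lemma 4.** *The probability that an algorithm outputs $|J|$ after at most $(1-\epsilon)\mu\ell$ queries is $o(1)$.*

*Proof.* Stop the algorithm after $T=\lfloor(1-\epsilon)\mu\ell\rfloor$ queries. Let $J_0$ be a $(1/\ell)$-random subset of $J$, and let $J_1=J\setminus J_0$. Given $J_0$, the set $J_1$ is a $p$-random subset of $V\setminus J_0$, for some $p\le1/\mu$.

Call a query *live* if it misses $J_0$. The queries are determined by $J$. So the probability that some live query contains more than $2\ell^2$ defectives is at most $Te^{-2\ell}=o(1)$.

Let $U$ consist of the items outside $J_0$ that lie in no negative query and in at most $\ell^4$ live queries. By counting incidences, w.h.p. at most $2\ell^2T/\ell^4=o(\mu)$ elements of $J_1$ lie outside $U$. Hence, w.h.p.,
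$$|J_1\cap U|\ge m:=\lceil(1-\epsilon/2)\mu\rceil.$$

Given $J_0$, there are at most $2^T$ possible sets $U$. A fixed set with $p|U|\le\mu^{\epsilon/4}$ contains $m$ elements of $J_1$ with probability at most
$$(e\mu^{\epsilon/4}/m)^m\le2^{-(1-3\epsilon/4)\mu\ell+O(\mu)}=o(2^{-T}).$$
Therefore, w.h.p., $p|U|>\mu^{\epsilon/4}$, while $p|J_1|\le2$.

For each fixed $J_0$, consider the algorithm for $J_1$ that asks only the live queries and subtracts $|J_0|$ from the output. Lemma 3, with $\Delta=\ell^4$ and $\omega=\mu^{\epsilon/5}$, completes the proof. ∎

The second bound applies when almost all queries are in one stage. It adapts the "disguised items" argument of Aldridge [1], Coja-Oghlan et al. [7], and Bay, Price and Scarlett [2] from finding to counting.

**Lemma 5.** *The probability that an algorithm outputs $|J|$, asks at most $\mu/\ell$ queries before its last stage, and asks at most $T=(1-\epsilon)\beta\mu\ell$ queries in its last stage, is $o(1)$.*

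*Proof.* Stop the algorithm if it would exceed either limit. Let $p=\ell^{-2}$. Generate $J$ by choosing an $(\ell^2/\mu)$-random subset $V'$ of $V$ and then a $p$-random subset of $V'$. W.h.p. $|V'|=(1+o(1))\mu/p$. Fix such a $V'$ and ignore all other items.

Answer each query before the last stage by examining its unexamined items one at a time, until it is known to contain a defective or none remain. Each query examines at most $1/p$ items in expectation, so w.h.p. only $o(\mu/p)$ items are examined. Condition on the outcome. The last batch is now fixed, and the unexamined items are still defective independently with probability $p$.

We simplify the last batch in three steps.

1. Discard each query with more than $2\ell^3$ unexamined items, and assume that it is positive. Some such assumption is wrong with probability at most $Te^{-2\ell}=o(1)$.
2. Examine every unexamined item that lies in more than $\ell^3$ remaining queries, and condition on the outcome. There are at most $2T=o(\mu/p)$ such items.
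3. Discard the queries that contain a known defective, and delete the examined items from the other queries.

What remains is a one-stage algorithm on $(1+o(1))\mu/p$ items. Each query has at most $2\ell^3$ items, and each item lies in at most $\ell^3$ queries. Let $W$ be the set of these items that do not form a query by themselves. Then $|W|=(1+o(1))\mu/p$.

For $x\in W$, let $E_x$ be the event that $x\notin J$ and all queries containing $x$ are positive. By Harris's inequality,
$$\Pr[E_x]\ge(1-p)\prod_{Q\ni x}\left(1-e^{-p(|Q|-1)}\right).$$
Since $-y\ln(1-e^{-y})\le\ln^22$ for all $y>0$, every query with $|Q|\ge2$ satisfies
$$-|Q|\ln\left(1-e^{-p(|Q|-1)}\right)\le\frac{\ln^22}p+\ln\frac2p .$$
Let $Z$ be the number of events $E_x$ that occur. The inequality of arithmetic and geometric means gives
$$\mathbf E[Z]\ge(1-p)|W|\exp\left(-(1+o(1))\frac{T\ln^22}\mu\right)=\mu^{\epsilon-o(1)}.$$

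Each $E_x$ is independent of all but $\ell^{O(1)}$ of the others, so $\operatorname{Var}Z\le\ell^{O(1)}\mathbf E[Z]$. By Chebyshev's inequality, w.h.p. $Z\ge\mu^{\epsilon/2}$. Now apply Lemma 3 with $\Delta=\ell^3$ and $\omega=\mu^{\epsilon/3}$, taking for $U$ the unexamined items that lie in no negative query. ∎

*Proof of Theorem 2.* Let $k=r$ in part 1 and $k=r-1$ in part 2. Then $k\ge3$. Put $h=\alpha_k(n)$. Consider an $r$-stage algorithm with error $\delta$ and expected query complexity $cd\log d+K$. We may assume that $K\le h$.

**The chain.** Let $\mu_j=2^{j^2}$ and $x_j=\mu_j^5$. For those $j\ge1$ with $x_j\le n$, choose disjoint sets $V_j\subseteq[n]$ of size $\mu_j^2$ and independent $(1/\mu_j)$-random subsets $J_j\subseteq V_j$. Define
$$I_a=\bigcup_{j:\,x_j\le a}J_j.$$
If $d$ is a sum of independent indicators with mean $m$, then Jensen's inequality gives $\mathbf E[d\log d]\le m\log(\mathbf E[d^2]/m)\le m\log(m+1)$. Hence, as $j\to\infty$,
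$$\mathbf E[T_{x_j}]\le(c+o(1))\mu_j\log\mu_j+K.\tag{2}$$
For $a\ge2^{\sqrt h}$ we have $K\le\log^2a$. So, when $n$ is large, $\mathbf E[T_a]\le a^{1/4}$ for all such $a$.

**The first $k$ stages are often small.** The first stage does not depend on the input. Taking $I=\emptyset$ shows that its expected size is at most $K$. Apply Lemma 1 to the points $A_k(x)$ with $\sqrt h\le x\le h-1$. This gives $a\ge2^{\sqrt h}$ with
$$\pi_1(a,A_{k-1}(a))\le K/h+o(1).$$
Lemma 2 then gives $b\ge a$ with $2^b\le n$ and $\pi_{k-2}(b,2^b)\le K/h+o(1)$.

The interval $[b,2^b]$ contains $\Omega(\sqrt b)$ of the points $x_j$, whereas $\mathbf E[T_b]\le b^{1/4}$. One more application of Lemma 1 gives $j$ with $x_{j-1}\ge b$ and
$$\pi_{k-1}(x_{j-1},x_j)\le K/h+o(1).$$
Write $\mu=\mu_j$. Since $5j^2\ge\sqrt h$, we have $j\to\infty$ and $K\le25j^4$.

Let $F$ be the event that the first $k$ stages of the run on $I_{x_j}$ contain at most $\mu/\log\mu$ queries. If $[x_{j-1},x_j]$ is $(k-1)$-blind, these $k$ batches are also asked on $I_{x_{j-1}}$. By (2),
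$$\mathbf E[T_{x_{j-1}}]=O(j^24^{-j}\mu+j^4)=o(\mu/\log\mu).$$
Markov's inequality now gives
$$\Pr[F]\ge1-K/h-o(1).\tag{3}$$

**The cost of success.** Once the seed and $J_1,\dots,J_{j-1}$ are fixed, the run on $I_{x_j}$ is a deterministic algorithm for determining $|J_j|$. So Lemmas 4 and 5 apply to it.

In part 1, the event $F$ bounds the total number of queries. By Lemma 4, the probability that $F$ holds and the output is correct is $o(1)$. With (3), this gives $1-\delta\le K/h+o(1)$.

In part 2, fix $\epsilon>0$. Outside an event of probability $o(1)$, every correct run asks at least $(1-\epsilon)\mu\log\mu$ queries, and every correct run in $F$ asks at least $\beta$ times that many. By (2) and (3),
$$c\ge(1-\epsilon)\Big[(1-\delta)+(\beta-1)(1-\delta-K/h)\Big]-o(1).$$
Solving for $K/h$ and letting $\epsilon\to0$ completes the proof. ∎

## 4 Upper Bounds

Write $L=\log(1/\delta)$ and $\Phi(x)=x\log(x/\delta)$, with $\Phi(0)=0$.

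**Theorem 3.** *Let $\epsilon>0$, $k\ge3$, $0<\delta\le1/2$ and $n>8$. There are algorithms with error $\delta$ and the following parameters.*

| | Stages | Expected query complexity |
|---|---|---|
| (a) | $k$ | $(\beta+\epsilon)\Phi(d)+\alpha_k(n)+O_{\epsilon,k}(L)$ |
| (b) | $k+1$ | $(1+\epsilon)\Phi(d)+\alpha_k(n)+O_{\epsilon,k}(L)$ |
| (c) | $\alpha(n)+2$ | $(1+\epsilon)\Phi(d)+O_\epsilon(L)$ |

Part (c) matches Theorem 1. A random mixture of (a) and (b) matches Theorem 2.

**Corollary 1.** *Formula (1) holds for $K_r=K_r(n,c,\delta)$.*

*Proof.* The lower bounds are Theorem 2. For the upper bounds, take $x,y\ge0$ with $x+y=1-\delta$ and $x+\beta y<c$. In the first case of (1), take $x=0$. Let $\epsilon$ and $\delta_0$ be small.

With probability $x/(1-\delta_0)$, run (b) with $k=r-1$. With probability $y/(1-\delta_0)$, run (a) with $k=r$. Use error $\delta_0$ in both. Otherwise give up without asking anything, as in [3].

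The success probability is at least $1-\delta$. The coefficient of $d\log d$ in the cost is less than $c$, and the slack absorbs the terms linear in $d$. Hence
$$K_r\le\frac{x\,\alpha_{r-1}(n)+y\,\alpha_r(n)}{1-\delta_0}+O(1).$$
Let $\delta_0\to0$. In the second case of (1), also let $x$ decrease to $((1-\delta)\beta-c)/(\beta-1)$. ∎

The algorithms have three parts. They first descend the Ackermann hierarchy, one level per stage, to get a rough upper bound on $d$. They then estimate $d$ in one stage. Finally, they count exactly in one or two stages.

The descent uses a procedure **Compare**$(x)$, defined for integers $x\ge2$. It asks $m_x=\lceil L/x^2\rceil$ independent $x^{-4}$-random queries. It returns *high* if at least half of them are positive, and *low* otherwise. For $x\ge n$ it returns low without asking.

We regard the queries for all $x$ as sampled in advance, and we reuse the result if some $x$ is needed twice. Any $t$ comparisons then ask at most $t+L$ queries. Let $H$ be the largest $x$ whose result is high, with $H=1$ if there is none.

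**Lemma 6.** *We have $\mathbf E[H^2]\le1+2d$. With probability at least $1-\delta/4$, every $x$ whose result is low satisfies $d<8x^6$.*

*Proof.* By Markov's inequality, $x$ is high with probability at most $2d/x^4$. Hence $\mathbf E[H^2]\le1+\sum_{x\ge2}2d/x^2\le1+2d$.

If $d\ge8x^6$, each query is negative with probability at most $e^{-8x^2}$. So $x$ is low with probability at most
$$2^{m_x}e^{-4x^2m_x}\le2^{-4x^2m_x}\le\delta\,2^{-3x^2}.$$
Sum this over $x\ge2$. ∎

```
Descend(k, u)
1) For l = k, k-1, ..., 3
2)     In one stage, call Compare(A_l(i)) for i = 1, ..., u-1.
3)     Let i be the least index whose result is low (i = u if none).
4)     u <- A_l(i-1).
5) Return u.
```
**Figure 1.** Descending the hierarchy.

**Lemma 7.** *Let $A_k(u_0)\ge n$. Then **Descend**$(k,u_0)$ takes $k-2$ stages, makes at most $u_0+kH$ comparisons, and returns $u\le H$. On the event of Lemma 6, $d\le2^{6u+3}$.*

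*Proof.* Each new value of $u$ is either $A_l(0)=1$ or a number whose result was high. It is therefore at most $H$, which also bounds the number of comparisons in the next stage.

One iteration replaces the quantity $A_l(u)$ by $A_{l-1}(A_l(i-1))=A_l(i)$. This is either the old quantity or a number whose result was low. At the end, $A_2(u)=2^u$ is thus at least $n$ or has result low. On the event of Lemma 6, both cases give $d\le8\cdot2^{6u}$. ∎

The next procedure is a version of the one-stage estimator of [8], with control of the second moment.

**Lemma 8.** *Let $0<\eta\le1/2$. There is a one-stage procedure **Estimate**$(u)$ that asks $O_\eta(uL)$ queries and returns an integer $D\ge1$ with*
$$\mathbf E[D^2]\le\big((1+\eta)^4d+1\big)^2.$$
*If $d\le2^{6u+3}$, then $D\ge d$ with probability at least $1-\delta/4$.*

*Proof.* Let $s_j=(1+\eta)^j$, and let $j^*$ be least with $s_{j^*}\ge2^{6u+3}$. For each $0\le j\le j^*$, ask $m$ independent $(1-2^{-1/s_j})$-random queries. Select the least $j$ for which at least half are negative, or $j^*$ if there is none. Return $D=\min(n,\lfloor s_{j+1}\rfloor)$.

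If $d=0$, then $D=1$, so assume that $d\ge1$. A query at index $j$ is negative with probability $2^{-t}$, where $t=d/s_j$. By Chernoff's bound, the less likely answer occurs at least $m/2$ times with probability at most $\psi(t)^{m/2}$, where $\psi(t)=4\cdot2^{-t}(1-2^{-t})$.

On the region $\max(t,1/t)\ge1+\eta$, the ratio $\ln\psi(t)/\ln\min(t,1/t)$ is positive and continuous. It tends to $1$ as $t\to0$ and to $\infty$ as $t\to\infty$. So it is at least some $\gamma=\gamma(\eta)>0$. Choose $m=O_\eta(L)$ such that $v=\gamma m/2$ satisfies $(1+\eta)^{2-v}\le\eta\delta/8$.

If $D<d\le s_{j^*}$, then some index with $t>1+\eta$ had at least half of its queries negative. This has probability at most $\sum_{i\ge1}(1+\eta)^{-iv}\le\delta/4$.

Let $j_0$ be least with $s_{j_0}\ge(1+\eta)d$. For $i\ge1$, the index $j_0+i$ is selected only if most queries at index $j_0+i-1$ are positive. This has probability at most $(1+\eta)^{-iv}$. Therefore
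$$\mathbf E[D^2]\le s_{j_0+1}^2\Big(1+\sum_{i\ge1}(1+\eta)^{i(2-v)}\Big)\le(1+\eta)^7d^2.\qquad∎$$

The last ingredient is proved in the Appendix.

**Lemma 9.** *Let $\eta>0$. There are two procedures that take an integer $D\ge1$ and, if $d\le D$, output $d$ with probability at least $1-\delta$.*

1. ***Count-1** has one stage and asks at most $(\beta+\eta)\Phi(D)+O_\eta(L)$ queries.*
2. ***Count-2** has two stages and asks at most $(3+\eta)\Phi(D)+O_\eta(L)$ queries. If $d\le D$, it asks at most $(3+\eta)\Phi(D)-2\Phi(d)+O_\eta(L)$ in expectation.*

*Proof of Theorem 3.* Let $\eta\le1/2$ be small in terms of $\epsilon$. Implied constants may depend on $\eta$ and, in (a) and (b), on $k$. Run every procedure with $\eta\delta$ in place of $\delta$. This changes $L$ by a constant factor and $\Phi(x)$ by $O(x)$.

For (a) and (b), compute $u=\textbf{Descend}(k,\alpha_k(n))$ and $D=\textbf{Estimate}(u)$. Then run **Count-1** or **Count-2**, respectively. The number of stages is as claimed. The error is at most $3\eta\delta/2\le\delta$, and $\Pr[D<d]\le\eta$.

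By Lemmas 6–8, the expected cost of computing $D$ is at most
$$\alpha_k(n)+O(L\,\mathbf E[H])\le\alpha_k(n)+O(L\sqrt{d+1}).$$
Put $z=(1+\eta)^4d+1$. Since $\log y\le y$, we have $\Phi(D)\le D\log(z/\delta)+D^2/z$. Hence
$$\mathbf E[\Phi(D)]\le\Phi(z)+z\le(1+\eta)^4\Phi(d)+O(d+L).$$
By Lemma 9, the expected cost of counting is at most $C\,\Phi(d)+O(d+L)$, where
$$C=(\beta+\eta)(1+\eta)^4\ \text{ in (a)},\qquad C=(3+\eta)(1+\eta)^4-2(1-\eta)\ \text{ in (b)}.$$
Because $\Phi(d)=d\log d+dL$, any term $O(d+L\sqrt{d+1})$ is at most $\eta\Phi(d)+O(L)$. This proves (a) and (b).

For (c), let $R=\alpha(n)\ge3$. The first stage calls **Compare**$(R)$.

- If the result is high, then $R\le H$. Compute $u=\textbf{Descend}(R,3)$, which makes at most $3+H^2$ comparisons.
- If the result is low, call **Compare**$(2),\dots,$**Compare**$(R-1)$, one per stage, and stop at the first low result. Let $x$ be its argument, with $x=R$ if there is none, and put $u=x-1$. Then $u\le H$ and $x\le2^u$.

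In both cases we have used at most $R-1$ stages and $O(H^2)$ comparisons, whose expected cost is $O(d+L)$. Moreover $u\le H$, and $d\le2^{6u+3}$ on the event of Lemma 6. Three more stages, run and analysed as in (b), finish the algorithm. ∎

## 5 Appendix

We prove Lemma 9. As in [4], both procedures throw the items at random into about $D^2/\delta$ *buckets* and treat each nonempty bucket as one item. **Count-1** then uses the "definite defectives" decoder, with a design like that of [13]. **Count-2** follows the pattern of approximate recovery and clean-up used in [16]. We give full proofs because we need bounds that are uniform in $\delta$ and assume only $d\le D$.

Let $\theta>0$ be small in terms of $\eta$. We may raise $D$ to a sufficiently large constant depending on $\theta$, at a cost of $O_\eta(L)$ queries. The implied constants below are absolute.

*Proof of part 1.* Use $M=\lceil D^2/\delta\rceil$ buckets. Put
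$$w=\lceil\beta D\rceil+1,\qquad \rho=\tfrac12+2\theta,\qquad k=\left\lceil\frac{\log(D/\delta)}{\log(1/(\rho+\theta))}\right\rceil.$$
Since $(\rho+\theta)^k\le\delta/D$ and $k$ is large,
$$k\rho^k\le\frac{\theta\delta}{12D}.\tag{4}$$
Choose independent uniformly random maps $h_1,\dots,h_k$ from the buckets to $[w]$, and query all the sets $h_i^{-1}(v)$. This makes $kw\le(\beta+O(\theta))\Phi(D)$ queries. A bucket is a *candidate* if all its queries are positive. Output the number of buckets that are the only candidate in some query.

Let $d\le D$. With probability at least $1-\delta/2$, no two defectives share a bucket. Let $J$ be the set of defective buckets. No bucket outside $J$ is ever counted, so it remains to show that every member of $J$ is counted.

Let $f_i=|h_i(J)|/w$. Then $\mathbf E[f_i]\le1-(1-1/w)^D\le1/2$. By McDiarmid's inequality, the event $\mathcal G$ that $\sum_if_i\le(1/2+\theta)k$ fails with probability at most $e^{-2\theta^2kD}\le2^{-k}$.

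Fix $y\in J$, and let $P$ be the number of indices $i$ with $h_i(y)\notin h_i(J\setminus\{y\})$. For $z\notin J$, let $Y_z$ be the number of indices with $h_i(z)=h_i(y)$ if $z$ is a candidate, and $0$ otherwise. If $y$ is not counted, then $\sum_zY_z\ge P$.

Condition on values of the maps on $J$ that satisfy $\mathcal G$. The $Y_z$ are then independent. Since $1/(\theta w)\le\theta$,
$$
\begin{aligned}
\mathbf E[\theta^{-Y_z}]&=1+\prod_i\Big(f_i+\frac{1/\theta-1}w\Big)-\prod_if_i\\
&\le1+\frac1{\theta w}\sum_i\prod_{l\ne i}(f_l+\theta)\le1+\frac{6k\rho^k}{\theta w}\le1+\frac1M.
\end{aligned}
$$
Here we bounded each product over $l\ne i$ by $(\rho k/(k-1))^{k-1}\le6\rho^k$, and then used (4). By Markov's inequality, $y$ is missed with conditional probability at most $e\theta^P$.

Without the conditioning, each index contributes to $P$ independently with probability at least $1/2$. Hence $\mathbf E[\theta^P]\le\rho^k$. The probability that some member of $J$ is missed is at most $2^{-k}+eD\rho^k\le\delta/2$. ∎

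*Proof of part 2.* Put
$$s=\lceil\theta^{-3}\rceil,\quad G=\lceil(1+\theta)D/s\rceil,\quad B=\lceil2sD/(\theta\delta)\rceil,\quad q=2^{-1/s}.$$
Then $sG\le2D$. Use $GB$ buckets, arranged in $G$ groups of $B$.

In the first stage, ask in each group $t=\lceil(1+\theta)s\log B\rceil$ independent $(1-q)$-random sets of its buckets. Let $S$ be a smallest set of buckets of the group that is consistent with the answers. If $|S|>s$, replace $S$ by $\emptyset$. Let $S^*$ be the union of these sets over all groups.

In the second stage, query each bucket of $S^*$ separately. In parallel, run **Count-1** on the items outside $S^*$, with parameter $\eta=1/2$, error $\delta/4$ and the bound
$$D'=D-|S^*|+\lceil6\theta D\rceil,$$
truncated to $[1,D]$. Output its result plus the number of positive buckets in $S^*$. The total number of queries is at most
$$(1+O(\theta))\Phi(D)+2D'\log(D/\delta).\tag{5}$$
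Since $D'\le D$, this gives the first bound.

Now let $d\le D$. Two defectives share a bucket with probability at most $\theta\delta/4$. Consider one group, and let $J$ be its set of defective buckets. Call the group *bad* if some consistent set $S'$ has $|S'|\le\min(s,|J|)$ and $|J\setminus S'|>3\theta s$.

Fix a set $S'$ that satisfies these two size conditions. Let $i=|S'\setminus J|$ and $j=|J\setminus S'|$, so that $i\le j$. One query distinguishes $S'$ from $J$ with probability
$$q^{|S'|}(1-q^j)+q^{|J|}(1-q^i)=q^{|S'|}\big(1-q^{j-i}(2q^i-1)\big).$$
Since $q^i\ge q^{|S'|}\ge1/2$, the right side is at least $1-q^i$. The left side is at least $(1-2^{-3\theta})/2\ge1-q^{\theta s}$, for small $\theta$. So $S'$ is consistent with probability at most $B^{-(1+\theta)\max(i,\theta s)}$.

For each $i$ there are at most $2^{|J|}B^i$ choices of $S'$. Also, $\mathbf E[2^{|J|}]\le(1+1/G)^d\le e^s$. Hence some group is bad with probability at most
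$$G(s+1)e^sB^{-\theta^2s}\le\theta\delta/4.$$

Suppose that no group is bad and no two defectives share a bucket. Then each group has $|S\setminus J|\le3\theta s$, so at most $D'$ defectives lie outside $S^*$. The total error is therefore at most $\theta\delta/2+\delta/4\le\delta$.

On the same event, each group with $|J|\le s$ has $|S|\ge|J|-3\theta s$. The number of other defectives in the group of a given defective is binomial, with mean at most $s/(1+\theta)$. By Chebyshev's inequality, it reaches $s$ with probability at most $4/(\theta^2s)\le4\theta$.

Thus $\mathbf E|S^*|\ge d-O(\theta D)$, and so $\mathbf E[D']\le D-d+O(\theta D)$. Substituting this into (5) and using $(D-d)\log(D/\delta)\le\Phi(D)-\Phi(d)$ gives the second bound. ∎
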